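# INERTIAL PREDICTION AND THE OPTIMAL TRACKING ERROR FOR MONOTONE NONLINEAR EQUATIONS WITH A MOVING TARGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $F(x)=q(t)$, where $F$ is monotone and Lipschitz continuous, the target $q$ has Hölder smoothness $p\ge1$, and a solution exists in a fixed ball at every time. One evaluation of $F$ is allowed per sampling period $h$. We determine the best dimension-free bound on the residual, up to constants depending on $p$. Without preview of the target it is $h^{2p/(3p+1)}$, and with a preview of unit length it is $\max\{h^{p/(p+1)},h^{2/3}\}$. All intermediate previews are covered. The upper bounds are attained by a derivative-free algorithm that predicts the target by inertial extrapolation. The lower bounds hold for all randomized methods in sufficiently high dimension. For gradients of convex functions, we find the corresponding rates for deterministic methods up to logarithmic factors. We also show that, on monotone maps, a method whose evaluation points all follow the current target cannot improve on the order $h^{1/2}$, even for a sinusoidal target.

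**Keywords.** Derivative-free method; Inertial method; Lower complexity bound; Motion control problem; Nonlinear monotone equations.

## 1. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone, that is, $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$. Let $\Lambda\ni0$ be a closed convex set with normal cone $N_\Lambda$, and put $T:=F+N_\Lambda$. Given a target $q:\mathbb R\to\mathbb R^n$, consider the problem of choosing $x(t)\in\Lambda$ so that the residual

$$\operatorname{res}(t):=\operatorname{dist}\big(q(t),T(x(t))\big)\tag{1.1}$$

stays small. At interior points of $\Lambda$, and in particular for $\Lambda=\mathbb R^n$, this is $\|F(x(t))-q(t)\|$. On the boundary it is the usual residual of the variational inequality.

**Definition 1.1.** Let $p\ge1$ and $r:=\lceil p\rceil-1$. We write $q\in\mathcal Q_p$ if $q$ is $r$ times differentiable, $\|q^{(j)}\|\le1$ for $1\le j\le r$, and $\|q^{(r)}(t)-q^{(r)}(s)\|\le|t-s|^{p-r}$ for all $s,t$.

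**Definition 1.2.** A *tracking method* with sampling period $h>0$ and preview $\omega\in[0,1]$ evaluates $F$ at one point of its choice at each time $0,h,2h,\dots$. At time $t$ it knows the values of $F$ obtained so far and the restriction of $q$ to $(-\infty,t+\omega]$, and it outputs $x(t)$. Other computations are free. Its *tracking error* is $\sup_{t\ge1}\operatorname{res}(t)$.

Muhammad, Tammer, Awwal, Elster and Ma [1] added the inertial step $x_k+\alpha_k(x_k-x_{k-1})$ to the projection scheme of Solodov and Svaiter [2], and asked whether inertia improves performance. They proved convergence for a fixed equation. They then applied a variant, with the inertia switched off, to a robot arm following a Lissajous curve. This suggests a question about the moving problem itself. How accurately can a target be followed with one evaluation per sample, and does inertial extrapolation improve the order of the error?

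For a fixed target, residual $\varepsilon$ costs order $1/\varepsilon$ evaluations, and this is optimal [3, 4]. Solving afresh every $\varepsilon$ units of time therefore gives tracking error $O(h^{1/2})$. Sharper tracking results use further assumptions. Prediction–correction methods require differentiability and a regular solution [5, 6]. The bounds in [7, 8] rely on strong convexity or contraction properties, or on control of the motion of the solution. For a merely monotone map the solution may jump even when $q$ is affine, and we know of no earlier bound better than $h^{1/2}$ in this setting.

In this paper we answer the question for $1$-Lipschitz monotone maps and targets in $\mathcal Q_p$ that have solutions in the unit ball. For $0<\varepsilon\le1$, define

$$\tau(\varepsilon):=\max\{\omega,\varepsilon^{1/p}\},\qquad \sigma(\varepsilon):=\min\Big\{\varepsilon^{1/p},\sqrt{\varepsilon\,\tau(\varepsilon)}\Big\}.\tag{1.2}$$

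Here $\tau$ is the horizon over which the target is known or can be predicted to accuracy $O(\varepsilon)$. We prove that the largest sampling period for which error $\varepsilon$ can be guaranteed in all dimensions has order $\varepsilon\sigma(\varepsilon)$ (Theorems 2.1 and 3.1). Equivalently, as $h\to0$, the optimal error has order

$$\max\Big\{h^{p/(p+1)},\ \min\big\{h^{2p/(3p+1)},\,(h^2/\omega)^{1/3}\big\}\Big\},\tag{1.3}$$

where $h^2/0:=\infty$. For $p=2$ and no preview, the error is $h^{4/7}$, and it is attained with the inertial step of [1] applied to the target. For gradients of convex functions and deterministic methods, the critical period is $\sqrt\varepsilon\,\sigma(\varepsilon)$, up to a factor $\log^2(1/\varepsilon)$ (Theorems 2.1 and 3.2).

The upper bound rests on a bisection that halves the sum of the products $\langle\Delta x,\Delta y\rangle$ along a chain of points in the graph of $T$. It uses the relative error criterion of [10], an identity related to the transportation formula of [11], and recursive regularization [12, 13]. A spacing of order $\sqrt\varepsilon$ also occurs in the approximation of parametric optimization paths [9], where one counts subproblems rather than evaluations.

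The lower bounds use resisting oracles [16], hidden directions [17], shift operators [4] and smoothed maxima [18]. The additional difficulty is that a method could work on many future targets in a single evaluation. We prevent this by replacing the shift with a sorting map.

Section 2 presents the algorithm and its analysis. Section 3 contains the lower bounds and the comparisons, and Section 4 concludes. Norms are Euclidean and $s_+:=\max\{s,0\}$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $p$.

## 2. AN INERTIAL-TYPE TRACKING ALGORITHM AND ITS ERROR ANALYSIS

**Assumption 2.1.**

A. The map $F:\mathbb R^n\to\mathbb R^n$ is monotone and $1$-Lipschitz.

B. We have $q\in\mathcal Q_p$, and for every $t$ there is $\hat x(t)$ with $\|\hat x(t)\|\le1$ and $q(t)\in T(\hat x(t))$.

A Lipschitz constant $L$ and a radius $R$ are reduced to $1$ by passing to $F(Rx)/(LR)$. We set $\nu:=1/2$ if $F$ is known to be the gradient of a convex function, and $\nu:=1$ otherwise. From (1.2), with $\bar p:=\min\{p,2\}$,

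$$\varepsilon\le\sigma\le\min\{\tau,\sqrt\varepsilon\},\qquad \sigma^{\bar p}\le\varepsilon,\qquad\sigma^2\le\varepsilon\tau.\tag{2.1}$$

Also, $\sigma(\varepsilon)\le\sigma(K\varepsilon)\le K\sigma(\varepsilon)$ for $1\le K\le1/\varepsilon$.

A *pair* is a couple $(x,y)$ with $y\in T(x)$. The *energy* of two pairs $(x',y')$ and $(x'',y'')$ is $\langle x'-x'',y'-y''\rangle\ge0$. For $z\in\Lambda$, $b\in\mathbb R^n$ and $0<\mu\le1$, we denote by $\operatorname{Prox}(z,b,\mu)$ a pair $(x,y)$ satisfying

$$\|y-b+\mu(x-z)\|\le\tfrac\mu2\|x-z\|.\tag{2.2}$$

Lemma 2.1 below shows how to compute it.

---

**Algorithm 1: Inertial Prediction and Bisection**

**Input:** $0<\delta\le1/2$. Put $\tau:=\tau(\delta)$, $\sigma:=\sigma(\delta)$, $\lambda:=\tau/2$, $m:=\lceil\lambda/\sigma\rceil$ and $J:=\lceil\log_2(\sigma/\delta)\rceil$. For $0\le j<J$, put $\eta_j:=2^{-j/4}\delta$ if $\nu=1$, and $\eta_j:=\delta/J$ if $\nu=1/2$.

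For each $t_0=0,\lambda,2\lambda,\dots$, perform Steps 1–3 during $[t_0,t_0+\lambda)$. They prepare the output on $I:=[t_0+\lambda,t_0+2\lambda]$.

**Step 1:** If $\omega\ge\delta^{1/p}$, let $\pi:=q$ on $I$. Otherwise, let $\pi$ be the polynomial of degree at most $r$ that agrees with $q$ at $t_0,t_0-\lambda,\dots,t_0-r\lambda$.

**Step 2:** Divide $I$ into $m$ equal parts by nodes $s_0<\dots<s_m$. Attach the pair $(x_i,y_i):=\operatorname{Prox}(0,\pi(s_i),\delta)$ to $s_i$.

**Step 3:** For $j=0,\dots,J-1$, bisect all current intervals. If the endpoints of an interval carry pairs $(x',y')$ and $(x'',y'')$ of energy $E$, attach to its midpoint

$$\operatorname{Prox}\Big(\frac{x'+x''}2,\frac{y'+y''}2,\mu\Big),\qquad\mu:=\min\{1,\eta_j^2/E\},\tag{2.3}$$

with $\mu:=1$ if $E=0$.

**Step 4:** For $t\in[t_0+\lambda,t_0+2\lambda)$, output the point $x$ attached to the last node not exceeding $t$.

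---

**Remark 2.1.** For $1<p\le2$ and $\omega<\delta^{1/p}$, Step 1 is the inertial step

$$\pi(t)=q(t_0)+\alpha\big(q(t_0)-q(t_0-\lambda)\big),\qquad\alpha=(t-t_0)/\lambda\in[1,2].$$

It looks ahead by many sampling periods.

**Lemma 2.1.** *Under Assumption 2.1A, a pair satisfying (2.2) can be computed with $O(\mu^{-\nu})$ evaluations of $F$.*

*Proof.* We use the following standard fact. Let $G$ be $3$-Lipschitz and $\mu'$-strongly monotone. Then the distance from a point of $\Lambda$ to the zero of $G+N_\Lambda$ can be reduced by the factor $\vartheta:=1/200$ with $O(1/\mu')$ evaluations, by the extragradient method [14]. If $G$ is a gradient, $O(1/\sqrt{\mu'})$ evaluations suffice, by the accelerated projected gradient method [15].

Let $M\ge1$ be the least integer with $2^M\mu\ge1$. Put $z_0:=z$ and $G_0:=F-b+\mu(\cdot-z)$. Writing $z_j^*$ for the zero of $G_j+N_\Lambda$, compute successively, for $j=1,\dots,M$, a point $z_j\in\Lambda$ with

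$$\|z_j-z_{j-1}^*\|\le\vartheta\|z_{j-1}-z_{j-1}^*\|,$$

and set $G_j:=G_{j-1}+2^j\mu(\cdot-z_j)$. The map $G_{j-1}$ is $3$-Lipschitz and $2^{j-1}\mu$-strongly monotone, so the total cost is $O(\mu^{-\nu})$.

The point $z_j^*$ is the value at $z_j$ of a resolvent of $G_{j-1}+N_\Lambda$. Hence $\|z_j-z_j^*\|\le\|z_j-z_{j-1}^*\|$. With $d:=\|z-z_0^*\|$, induction gives

$$\|z_j-z_{j-1}^*\|\le\vartheta^jd,\qquad\|z_{j+1}-z_j\|\le2\vartheta^jd.$$

Let $x$ be the projection of $z_M-G_{M-1}(z_M)$ onto $\Lambda$. The projected step is $4$-Lipschitz and fixes $z_{M-1}^*$. Thus $\|x-z_M\|\le5\vartheta^Md$, and $\|x-z_j\|\le8\vartheta^jd$ for $1\le j<M$. The vector

$$v:=z_M-x+G_{M-1}(x)-G_{M-1}(z_M)-\sum_{j=1}^{M-1}2^j\mu(x-z_j)$$

belongs to $(G_0+N_\Lambda)(x)$. Since $2^M\mu\ge1$,

$$\|v\|\le20\mu d\sum_{j\ge1}(2\vartheta)^j\le\mu d/3.$$

Strong monotonicity yields $\|x-z_0^*\|\le d/3$, so $\|x-z\|\ge2d/3$. Therefore $y:=v+b-\mu(x-z)$ lies in $T(x)$ and satisfies (2.2). □

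The next lemma shows that the intervals of Step 2 have average energy $O(\delta)$, although their length may be much greater than $\delta$.

**Lemma 2.2.** *Under Assumption 2.1, the pairs of Step 2 satisfy $\|x_i\|\le C$ and $\|y_i-q(s_i)\|\le C\delta$. Moreover,*

$$E_0:=\sum_{i=0}^{m-1}\langle x_{i+1}-x_i,y_{i+1}-y_i\rangle\le Cm\delta.\tag{2.4}$$

*Proof.* We first check that $\|\pi-q\|\le C\delta$ on $I$. If $\omega\ge\delta^{1/p}$, then $2\lambda=\omega$, so $q$ is known on $I$ at time $t_0$. Otherwise $\lambda^p\le\delta$. On $[t_0-r\lambda,t_0+2\lambda]$, the function $q$ differs from its Taylor polynomial of degree $r$ at $t_0$ by $O(\lambda^p)$. Interpolation reproduces this polynomial, and the Lagrange basis polynomials are bounded on $I$ by a constant. This proves the claim.

By (2.2), $y_i=\pi(s_i)-\delta x_i+v_i$ with $\|v_i\|\le\delta\|x_i\|/2$. Monotonicity gives

$$0\le\langle y_i-q(s_i),x_i-\hat x(s_i)\rangle\le C\delta(\|x_i\|+1)-\tfrac\delta2\|x_i\|^2+\tfrac{3\delta}2\|x_i\|.$$

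Hence $\|x_i\|\le C$ and $\|y_i-q(s_i)\|\le C\delta$.

Let $\sigma':=\lambda/m\le\sigma$. The first differences of $q(s_i)$ have norm at most $\sigma'$, and the second differences have norm at most $2\sigma^{\bar p}\le2\delta$. Replacing $y_i$ by $q(s_i)$ in (2.4) changes the sum by $O(m\delta)$. Summation by parts then gives $E_0\le C(\sigma'+m\delta)$. Finally, $\sigma'^2\le\delta\tau=2\delta m\sigma'$ by (2.1), so $\sigma'\le2m\delta$. □

**Lemma 2.3.** *Let $(x,y)$ be the pair (2.3), and let $E'$ and $E''$ be its energies with the two endpoint pairs. Then*

$$E'+E''\le\frac E2,\qquad\Big\|y-\frac{y'+y''}2\Big\|\le2\eta_j.$$

*Its computation takes $O\big(1+(E/\eta_j^2)^\nu\big)$ evaluations.*

*Proof.* Write $\bar x:=(x'+x'')/2$ and $\bar y:=(y'+y'')/2$. Expanding the inner products and using (2.2), we obtain

$$0\le E'+E''=\tfrac12E+2\langle x-\bar x,y-\bar y\rangle\le\tfrac12E-\mu\|x-\bar x\|^2.$$

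This proves the first inequality and shows that $\mu\|x-\bar x\|^2\le E/2$. Therefore

$$\|y-\bar y\|\le\tfrac32\mu\|x-\bar x\|\le\tfrac32\sqrt{\mu E/2}\le2\eta_j.$$

The cost follows from Lemma 2.1. □

**Theorem 2.1.** *Suppose that Assumption 2.1 holds, $\omega\in[0,1]$ and $0<\varepsilon\le1/2$. Algorithm 1, with $\delta$ a suitable constant multiple of $\varepsilon$, has tracking error at most $\varepsilon$ in each of the following cases:*

*(i) $h\le c\,\varepsilon\,\sigma(\varepsilon)$;*

*(ii) $F$ is the gradient of a convex function and $h\le c\sqrt\varepsilon\,\sigma(\varepsilon)/\log^2(1/\varepsilon)$.*

*The constant $c$ does not depend on $n$, $\Lambda$ or $\omega$.*

*Proof.* Let $Y_j$ be the piecewise linear function on $I$ that interpolates the $y$-components of the pairs after $j$ bisection rounds. Linear interpolation of $q$ at the nodes $s_i$ has error $O(\sigma^{\bar p})$. Thus $\|Y_0-q\|\le C\delta$ on $I$, by Lemma 2.2.

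Lemma 2.3 gives $\|Y_{j+1}-Y_j\|\le2\eta_j$, and $\sum_j\eta_j\le7\delta$. Consequently, the pair at every final node $s$ satisfies $\|y-q(s)\|\le C\delta$. These nodes are at most $\delta$ apart and $q$ is $1$-Lipschitz. Hence $\operatorname{res}(t)\le C\delta$ for all $t\ge\lambda$, provided that Steps 1–3 finish on time.

Step 2 costs $O(m\delta^{-\nu})$ evaluations. At the start of round $j$, there are $m2^j$ intervals, whose energies sum to at most $2^{-j}E_0$. Note that $2^J\le2\delta^{-1/2}$ by (2.1). For $\nu=1$, the cost of Step 3 is at most

$$C\sum_{j<J}\Big(m2^j+\frac{2^{-j}E_0}{2^{-j/2}\delta^2}\Big)\le\frac{Cm}\delta.$$

For $\nu=1/2$, the Cauchy–Schwarz inequality bounds it by

$$C\sum_{j<J}\Big(m2^j+\frac J\delta\sqrt{m2^j\cdot2^{-j}E_0}\Big)\le\frac{Cm(1+J^2)}{\sqrt\delta}.$$

We have $m\le2\tau/\sigma$, and at least $\tau/(2h)-1$ evaluations are available in $[t_0,t_0+\lambda)$. Since $\tau\ge\sigma$, the work finishes on time if $h\le c\delta\sigma$ in the first case, or if $h\le c\sqrt\delta\,\sigma/\log^2(1/\delta)$ in the second. Taking $\delta=\varepsilon/C$ completes the proof. □

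## 3. LOWER BOUNDS AND COMPARISONS

Throughout this section $\Lambda=\mathbb R^n$.

### 3.1. The test trajectories

Fix a small $\delta>0$ and put $\tau:=\tau(\delta)$ and $\sigma:=\sigma(\delta)$. We construct $2$-Lipschitz maps, with solutions in the ball of radius $4$ and targets in $C\mathcal Q_p$, that force a residual greater than $\delta/1000$. Replacing $F(x)$ and $q$ by $F(4x)/K$ and $q/K$, for a large constant $K$, restores Assumption 2.1. The choice $\delta=1000K\varepsilon$ then gives the theorems below.

Put $m:=\lfloor\tau/\sigma\rfloor\ge\tau/(2\sigma)$. The maps are first defined on a *model space* with three kinds of coordinates:

- a scalar $u$;
- a vector $y$ of *triggers*;
- $m$ *chains* $z_1,\dots,z_m\in\mathbb R^\ell$.

The model space is then embedded in $\mathbb R^n$. The method knows the $u$-axis, but the positions of the other coordinates are hidden.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ supported in $[0,3]$ and equal to $1$ on $[1,2]$. The chain components of the target are zero. Its other components, and the *test times* $s_1,\dots,s_m$, are defined in two cases.

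**Case A:** $\sigma=\sqrt{\delta\tau}$. There is one trigger, and

$$q_u(t):=\sin(t-2-\tau),\qquad q_y(t):=\delta\chi\big((t-2)/\tau\big).$$

Put $u_i:=(i-\frac12)/m$ and $j(i):=1$. Choose $s_i\in[2+\tau,2+2\tau]$ with $q_u(s_i)=\tau u_i/2$. In this case $m^2\le\tau/\delta$.

**Case B:** $\sigma=\delta^{1/p}<\sqrt{\delta\tau}$. There are $m$ triggers, with unit vectors $e_1,\dots,e_m$, and

$$q_u(t):=0,\qquad q_y(t):=\delta\sum_{i=1}^m\chi\big((t-2)/\sigma-3(i-1)\big)e_i.$$

Put $u_i:=0$, $j(i):=i$ and $s_i:=2+(3i-2)\sigma$.

In both cases $q_y$ has amplitude $\delta$ and varies on a time scale of at least $\delta^{1/p}$, so $q\in C\mathcal Q_p$. Moreover, $\|q\|\le2$, at most one component of $q_y(t)$ is nonzero, and

$$q(s_i)=\big(\tau u_i/2,\ \delta e_{j(i)},\ 0\big),\qquad2\le s_i\le2+3\tau\le5.\tag{3.1}$$

The target reveals nothing about the triggers before time $2-\omega$. From that time until the last test, the number of evaluations is at most

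$$4\tau/h+1.\tag{3.2}$$

Below, $[\cdot]$ denotes coordinatewise projection onto $[0,1]$.

### 3.2. Monotone maps

For $\beta\ge0$ and $z\in\mathbb R_+^\ell$, let $S(\beta,z)$ list, in decreasing order, the $\ell$ largest of the numbers $\beta,z_1,\dots,z_\ell$. This map has two properties.

**(S1)** It is nonexpansive in $(\beta,z)$, by the rearrangement inequality.

**(S2)** If $z$ is supported on its first $k$ coordinates, then $S(\beta,z)$ is supported on its first $k+1$. If also $\beta=0$, it is supported on its first $k$.

Take $\ell:=\lfloor1/\delta\rfloor$, $b:=\sqrt\delta/4$ and $\theta:=\delta^2$. Define the *gates*

$$\beta_i(u,y):=\begin{cases}b\min\big\{(2[y]-1)_+,\ (1-2m|u-u_i|)_+\big\}&\text{in Case A},\\[2pt] b\,(2[y_i]-1)_+&\text{in Case B}.\end{cases}$$

For nonnegative $y$ and $z$, put

$$H(u,y,z):=\Big((1-\tfrac\tau2)[u],\ (1-\delta)[y],\ \big(S(\beta_i(u,y),z_i)\big)_{i=1}^m\Big).$$

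Let $n=1+D$. An injection $\iota$ assigns each trigger and each chain coordinate to one of the last $D$ coordinates of $\mathbb R^n$. We also write $\iota$ for the resulting linear embedding, and we identify $q$ with $\iota q$.

Let $P$ be the projection onto the ball of radius $3$. Define the model vector $\Pi(x)$ to have $u$-entry $(Px)_u$, and entry $((Px)_{\iota(k)}-\theta)_+$ at every other coordinate $k$. Finally, set

$$F(x):=x-\iota H(\Pi(x)).\tag{3.3}$$

**Lemma 3.1.** *For sufficiently small $\delta$, the following assertions hold.*

*(i) The map $F$ is $2$-Lipschitz and satisfies $\langle F(x)-F(x'),x-x'\rangle\ge\frac12\|F(x)-F(x')\|^2$.*

*(ii) For every $t$, the equation $F(x)=q(t)$ has a solution of norm at most $3$.*

*(iii) Let $e$ be the unit vector of $\mathbb R^n$ assigned to the last coordinate of chain $i$. If $\langle Px,e\rangle\le\theta$, then $\|F(x)-q(s_i)\|>\delta/1000$.*

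*Proof.* (i) Let $\Delta$ denote the difference between values at two points. In Case A, at most one gate is positive at each point. Hence

$$\sum_i|\Delta\beta_i|^2\le2\big(4m^2b^2|\Delta u|^2+4b^2\|\Delta y\|^2\big)\le\tfrac\tau2|\Delta u|^2+\delta\|\Delta y\|^2.$$

In Case B the same final bound holds, because $4b^2\le\delta$. By (S1), $H$ is nonexpansive. So is $\Pi$. Thus $F$ is the identity minus a nonexpansive map, which gives (i).

(ii) The equation $u-(1-\tau/2)[u]=q_u(t)$ has a solution in $[-1,2]$. For each trigger, the equation $y_j-(1-\delta)[y_j-\theta]=q_{y,j}(t)$ has a solution in $[0,1+\theta]$. We choose it to be zero when the right-hand side is zero.

At these values, after thresholding, at most one gate is positive. If its value is $\beta$, give its chain the entries $(\beta-(k-1)\theta)_+$, $1\le k\le\ell$. Set all remaining coordinates to zero. Since $\ell b^2\le1/16$, the resulting point has norm at most $3$ and is fixed by $P$. Substitution in (3.3) shows that it is a solution.

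(iii) Let $x^i$ have $u=u_i$, trigger $j(i)$ equal to $1+\theta$, and the first $\ell-1$ entries of chain $i$ equal to $b+\theta$. Let all its other entries be zero. Then $\|x^i\|\le3$, gate $i$ equals $b$, and (3.1) gives

$$F(x^i)=q(s_i)-be+v,\qquad\|v\|=\theta\sqrt\ell\le\delta^{3/2}.$$

Put $\rho:=F(x)-q(s_i)$. We may assume $\|\rho\|\le1$. Since $H(\Pi(0))=0$, we have $\|H(\Pi(x))\|\le3$, and therefore $\|x\|\le6$. It follows that $\langle x,e\rangle\le2\theta$. Applying (i) to $x$ and $x^i$, we obtain

$$9\|\rho-v\|+2b\theta\ge\tfrac12\|\rho-v+be\|^2\ge\tfrac12b^2-b\|\rho-v\|.$$

As $b^2/2=\delta/32$, this implies $\|\rho\|>\delta/1000$ for small $\delta$. □

**Theorem 3.1.** *Let $p\ge1$, $\omega\in[0,1]$, $0<\varepsilon\le c$ and $h\ge C\varepsilon\sigma(\varepsilon)$. There is a dimension $n\le\varepsilon^{-C}$ with the following property. For every randomized tracking method, there are $F$ and $q$ satisfying Assumption 2.1 for which, with probability at least $9/10$, $\operatorname{res}(t)>\varepsilon$ at some $t\in[2,5]$.*

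*Proof.* By averaging, it suffices to treat a deterministic method and a uniformly random injection $\iota$. We compare the true run with a simulated run in which the values of $\iota$ are gradually disclosed.

The simulation discloses all triggers at time $2-\omega$. To answer an evaluation at $x$, it replaces every undisclosed entry of $\Pi(x)$ by zero and applies $H$. It then discloses the first undisclosed coordinate of each chain whose gate is positive. The disclosed coordinates of each chain form an initial segment. By (S2), the computed value of $H$ is supported on $u$ and the disclosed coordinates, so the answer (3.3) can be formed.

The choice of which coordinates to disclose depends only on $x$ and on earlier disclosures. Conditional on the simulated history, each undisclosed position is therefore uniform among the unused positions.

Call an evaluation point, or an output $x(s_i)$, a *hit* if $Px$ exceeds $\theta$ at a position that is undisclosed when the point is chosen. At most $9/\theta^2$ coordinates of $Px$ exceed $\theta$. If $K_0$ is the number of hidden coordinates, the probability of a hit in the simulation up to time $5$ is at most

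$$\Big(\frac5h+1+m\Big)\frac{9K_0}{\theta^2(D-K_0)}.$$

This is at most $1/10$ for some $D$ polynomial in $1/\delta$. If there is no hit, the two runs agree by induction.

In the simulation, no gate is positive before time $2-\omega$. Afterwards, one evaluation makes at most one gate positive in Case A. In Case B it makes at most $36$ gates positive, since each requires a coordinate of $Px$ greater than $1/2$. By (3.2), at most $36(4\tau/h+1)$ chain coordinates are disclosed up to the last test.

On the other hand, $m\ell\ge\tau/(4\sigma\delta)$ and $\tau\ge\sigma$. If $h\ge C\delta\sigma$ and $\delta$ is small, the last coordinate of some chain $i$ thus remains undisclosed. In the absence of a hit, Lemma 3.1(iii) applies to $x(s_i)$. The rescaling in Section 3.1 finishes the proof. □

Theorems 2.1(i) and 3.1 together give (1.3).

### 3.3. Gradient maps

**Theorem 3.2.** *Let $p\ge1$, $\omega\in[0,1]$, $0<\varepsilon\le c$ and $h\ge C\sqrt\varepsilon\,\sigma(\varepsilon)$. In some dimension $n\le\varepsilon^{-C}$, every deterministic tracking method has tracking error greater than $\varepsilon$ on an instance that satisfies Assumption 2.1 and in which $F$ is the gradient of a convex function.*

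*Proof.* We use the targets of Section 3.1, now with $\ell:=\lfloor\delta^{-1/2}\rfloor$.

*The function.* Write $w=(u,y)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(u)=u-(1-\tau/2)[u]$, and put

$$g_0(w):=\psi(u)+\delta\big(\|y\|-\tfrac12\big)_+.$$

By (3.1), the gradient of $g_0$ at $(u_i,e_{j(i)})$ is $q_i:=q(s_i)$, with its zero chain components omitted. Let $A_i$ be the affine tangent of $g_0$ at that point. Then

$$g_0(w)-A_i(w)\ge\tfrac\tau4(u-u_i)^2+\delta\Big(\big(\|y\|-\tfrac12\big)_++\tfrac12-y_{j(i)}\Big).$$

Consequently, on $W_i:=\{w:g_0(w)-A_i(w)<\delta/16\}$ we have

$$(u-u_i)^2<\frac\delta{4\tau},\qquad y_{j(i)}>\frac7{16},\qquad\|y\|-y_{j(i)}<\frac1{16}.$$

The sets $W_i$ are pairwise disjoint. In Case A this follows from the first inequality, and in Case B from the other two.

Put $a:=\delta^{3/4}/8$ and $\kappa_k:=\delta/16-2ka^2$, so that $\delta/32\le\kappa_k<\delta/16$ for $1\le k\le\ell$. Define

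$$g(w,z):=\max\Big\{g_0(w),\ \max_{i,k}\big(A_i(w)+\kappa_k-az_{i,k}\big)\Big\},$$

and let $f(\xi):=\min_{\xi'}\{g(\xi')+\frac12\|\xi-\xi'\|^2\}$. The function $f$ is convex with a $1$-Lipschitz gradient, and $v=\nabla f(\xi)$ if and only if $v\in\partial g(\xi-v)$. Also $\nabla f(0)=0$, because $g\ge0=g(0)$.

Let $U$ be an isometric embedding of the model space that fixes the $u$-axis, and identify $q$ with $Uq$. With $P$ now the projection onto the ball of radius $4$, set

$$F(x):=U\nabla f(U^Tx)+x-Px.$$

This is a $2$-Lipschitz gradient of a convex function.

*Existence of solutions.* Given $t$, choose $u\in[-1,2]$ with $\psi'(u)=q_u(t)$. Choose $y=e_j/2$, where $q_y(t)$ is a nonnegative multiple of $e_j$. Then $q(t)\in\partial g_0(w)$.

If $w\in W_i$, set all entries of $z_i$ equal to $\delta/(16a)$. Set all other chain entries to zero. Then $\|z\|\le1/2$ and $g(w,z)=g_0(w)$, so $q(t)\in\partial g(w,z)$. Thus $\hat x:=U(w,z)+q(t)$ has norm less than $4$ and solves $F(\hat x)=q(t)$.

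*Progress of one evaluation.* At a model point $(u,0,0)$, the proximal point of $g$ has the form $(u',0,0)$, since only $g_0$ is active at such points. Hence $\nabla f$ has only a $u$-component there.

Next, suppose that $\xi$ vanishes on a terminal segment of each chain, whose coordinates we call undisclosed. Put $(w',z'):=\xi-\nabla f(\xi)$. The vector $\nabla f(\xi)$ is a convex combination of subgradients of the pieces of $g$ that are active at $(w',z')$. It follows that $0\le z'_{i,k}\le a$ at every undisclosed coordinate.

If an undisclosed piece $(i,k)$ is active, then $w'\in W_i$, which is possible for only one $i$. Moreover, $(i,k-1)$ cannot also be undisclosed, because its piece would be larger by at least $2a^2-a^2>0$. Thus $\nabla f(\xi)$ is nonzero on at most one undisclosed chain coordinate, and that coordinate is the first undisclosed one in its chain.

*The resisting oracle.* Choose the trigger columns of $U$ at time $2-\omega$. Choose each chain column when it first enters an answer, and choose the remaining columns after the last test. Take every new column orthogonal to the earlier columns, and to all evaluation points and test outputs so far. Polynomially many dimensions suffice, and all answers agree with the final map $F$.

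By (3.2), at most $4\tau/h+1$ chain columns are chosen up to the last test. This is less than $m\ell$ if $h\ge C\sqrt\delta\,\sigma$ and $\delta$ is small. Therefore, for some $i$, the output $x=x(s_i)$ is orthogonal to the column of $z_{i,\ell}$.

*The residual.* Consider the convex function

$$\Phi(x):=f(U^Tx)+\tfrac12\|x-Px\|^2-\langle q(s_i),x\rangle,$$

whose gradient is $F-q(s_i)$. At the solution constructed above, $\Phi(\hat x)=A_i(0)-\frac12\|q_i\|^2$. Bounding $g$ from below by its affine piece $(i,\ell)$, we find at the output $x$ that

$$\Phi(x)\ge A_i(0)+\kappa_\ell-\tfrac12\big(\|q_i\|^2+a^2\big)\ge\Phi(\hat x)+\delta/64.$$

We may assume that the residual is at most $1$. Since $\nabla f(0)=0$, monotonicity gives $\|F(x)\|\ge\|x\|-4$, and hence $\|x\|\le7$. By convexity,

$$\|F(x)-q(s_i)\|\ge\frac{\delta}{64\|x-\hat x\|}\ge\frac\delta{704}.$$

The rescaling in Section 3.1 completes the proof. □

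### 3.4. The motion control model

Table 1 collects the resulting orders under Assumption 2.1.

**Table 1.** Optimal dimension-free tracking error. The last column is for deterministic methods and holds up to logarithmic factors.

| Target | Preview | Monotone maps | Convex gradients |
|---|---|---|---|
| $p=1$ | any $\omega\in[0,1]$ | $h^{1/2}$ | $h^{2/3}$ |
| $p=2$ | $\omega=0$ | $h^{4/7}$ | $h^{4/5}$ |
| $p\ge1$ | $\omega=0$ | $h^{2p/(3p+1)}$ | $h^{2p/(2p+1)}$ |
| $1\le p\le2$ | $\omega=1$ | $h^{p/(p+1)}$ | $h^{2p/(p+2)}$ |
| $p\ge2$ | $\omega=1$ | $h^{2/3}$ | $h$ |

A usual approach in motion control is to update one running iterate, evaluating the map only at points that already follow the current target. Algorithm 1 spends its evaluations on future targets. The next result shows that leaving the current trajectory is necessary for any improvement on $h^{1/2}$.

**Theorem 3.3.** *Let $0<\varepsilon\le c$ and $h\ge C\varepsilon^2$. There are a dimension $n$ and a target $q(t)=c\sin(t-2)e$, with $e$ a unit vector, for which the following holds. Let a randomized tracking method be given all of $q$ and an exact solution at time $0$. Then there is $F$ satisfying Assumption 2.1 such that, with probability at least $9/10$, one of the following occurs:*

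*(a) a point $x$ evaluated at some time $t\le3$ has $\|F(x)-q(t)\|>\varepsilon$;*

*(b) $\operatorname{res}(t)>\varepsilon$ at some $t\in[2,3]$.*

*Proof.* Use (3.3) with the gate of Case B and $m=1$. Fix and disclose the position of the trigger from the start. Before rescaling, take $q_u=0$ and $q_y(t)=\sin(t-2)$, with the single test time $s_1:=2+\arcsin\delta\le2+2\delta$.

Lemma 3.1 remains valid, with the trigger equation now solved in $[-1,2]$. The solution at time $0$ has only a negative trigger component, so it reveals nothing about the chain. As in Theorem 3.1, there is no hit with probability at least $9/10$.

If the gate is positive at an evaluation point $x$, then $x_y\ge(Px)_y>1/2$. Hence $F_y(x)\ge\delta(Px)_y>\delta/2$. Since $q_y\le0$ on $[0,2]$, such an evaluation at a time in $[0,2]$ gives (a).

Otherwise, at most $2\delta/h+1$ chain coordinates are disclosed by time $s_1$. For $h\ge4\delta^2$ and small $\delta$, this is less than $\ell$. Lemma 3.1(iii) then gives (b). □

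**Remark 3.1.** After rescaling, Lissajous curves such as those in [1] belong to every $\mathcal Q_p$. For a plant satisfying Assumption 2.1, such a curve can be followed with residual $O(h^{2/3})$ when it is known in advance. The kinematic map of the two-joint arm in [1] is periodic and is not globally monotone, so our theorems do not apply directly to that arm.

## 4. THE CONCLUSION

For Lipschitz monotone equations with bounded solutions and a target of Hölder smoothness $p$, we determined the optimal dimension-free tracking error for every preview length in $[0,1]$. For $p>1$, inertial prediction of the target, followed by bisection, improves on the order $h^{1/2}$ and is optimal up to constants, even among randomized methods. Methods whose evaluation points remain near the current target cannot achieve this improvement.

These results count evaluations of $F$ and measure residuals. They do not bound the distance to a solution. For convex gradients, it remains open whether the logarithmic factor in Theorem 2.1(ii) is necessary.

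## REFERENCES

[1] A. B. Muhammad, C. Tammer, A. M. Awwal, R. Elster, Z. Ma, Inertial-type projection methods for solving convex constrained monotone nonlinear equations with applications to robotic motion control, J. Nonlinear Var. Anal. 5 (2021), 831–849.

[2] M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 355–369, Springer, 1998.

[3] T. Yoon, E. K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, Proc. Mach. Learn. Res. 139 (2021), 12098–12109.

[4] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proc. Mach. Learn. Res. 162 (2022), 17420–17457.

[5] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus, A. Ribeiro, A class of prediction-correction methods for time-varying convex optimization, IEEE Trans. Signal Process. 64 (2016), 4576–4591.

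[6] A. L. Dontchev, M. I. Krastanov, R. T. Rockafellar, V. M. Veliov, An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities, SIAM J. Control Optim. 51 (2013), 1823–1840.

[7] L. Madden, S. Becker, E. Dall'Anese, Bounds for the tracking error of first-order online optimization methods, J. Optim. Theory Appl. 189 (2021), 437–457.

[8] H. Hadiji, S. Sachs, C. Guzmán, Tracking solutions of time-varying variational inequalities, arXiv:2406.14059, 2024.

[9] J. Giesen, S. Laue, J. K. Müller, S. Swiercy, Approximating concavely parameterized optimization problems, Adv. Neural Inf. Process. Syst. 25, 2012.

[10] M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999), 59–70.

[11] R. S. Burachik, C. A. Sagastizábal, B. F. Svaiter, ε-enlargements of maximal monotone operators: theory and applications, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 25–43, Springer, 1998.

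[12] Z. Allen-Zhu, How to make the gradients small stochastically: even faster convex and nonconvex SGD, Adv. Neural Inf. Process. Syst. 31, 2018.

[13] L. Chen, L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, J. Mach. Learn. Res. 25 (2024), no. 387, 1–44.

[14] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, J. Comput. Appl. Math. 60 (1995), 237–252.

[15] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009), 183–202.

[16] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[17] B. Woodworth, N. Srebro, Lower bound for randomized first order convex optimization, arXiv:1709.03594, 2017.

[18] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31 (2015), 1–14.
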